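\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Inverse source problem of the biharmonic equation from asymptotically fewest wave numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many wave numbers are needed to reconstruct a source of the planar biharmonic wave equation, supported in a square, from phaseless measurements of the field and its Laplacian on a surrounding circle. With the help of auxiliary point sources, the method of Chang, Guo and Zhao computes the Fourier coefficients of order at most $N$ from about $N^2/\sqrt{\log N}$ wave numbers. We prove that, for noise-free data, the optimal number is $(c_*+o(1))N$, where $c_*=\pi/(\sqrt2\,\varpi)=0.8472\ldots$ and $\varpi$ is the lemniscate constant. Above this threshold, an explicit set of wave numbers gives an exponentially small error. Below it, every set of wave numbers misses a source whose energy lies almost entirely in these coefficients, whatever auxiliary sources are used. We also find the sharp asymptotic constant for the noise-free recovery of Sobolev sources. For data with absolute errors and wave numbers bounded away from zero, a second threshold at $2N$ separates exponential from polynomial amplification of the noise.
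\end{abstract}

{\textbf{Keywords:} Biharmonic equation, inverse source problem, phaseless data, Fourier method, nonradiating source, lemniscate constant}

\section{Introduction}

Locating the forces that act on a thin plate from its vibration leads to an inverse source problem for the biharmonic wave equation. At a single wave number there are nonradiating sources \cite{CGYZ, LW}, so the plate has to be driven at many wave numbers. Each of them requires a new experiment, and their number is a basic measure of the cost of a reconstruction.

Direct reconstruction methods usually attach a wave number to each basis function. Eller and Valdivia \cite{EV} use eigenfunctions of the Laplacian, and the Fourier method of Zhang and Guo \cite{ZG} uses the trigonometric basis of a square. The Fourier method was adapted to acoustic phaseless data in \cite{ZGLL} and to biharmonic waves in \cite{CGYZ}. Chang, Guo and Zhao \cite{CGZ} combined these two developments. They retrieve the field $u$ and its Laplacian $\Delta u$ from intensities by means of auxiliary point sources. For a source in $(-a,a)^2$, they then compute the Fourier coefficients with index $|\bm l|_\infty\le N$ from the wave numbers
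\[
\K_N=\Big\{\frac{\pi}{a}|\bm l|:\bm l\in\mathbb Z^2,\ 1\le|\bm l|_\infty\le N\Big\}\cup\{k_0\},\qquad k_0=\frac{\pi}{30a}.
\]
By Landau's theorem on sums of two squares \cite{Landau}, the size of $\K_N$ is of order $N^2/\sqrt{\log N}$.

Less is known about how many wave numbers are really needed. For acoustic waves, Acosta et al.\ \cite{ACTV} showed that no finite set determines a general source. Karamehmedovi\'c, Kirkeby and Knudsen \cite{KKK} gave sufficient conditions under which a reduced set still recovers a finite Fourier--Bessel expansion stably. For biharmonic waves, Li and Wang \cite{LW} characterized the nonradiating sources at one wave number, and Li, Yao and Zhao \cite{LYZ} proved multi-frequency stability estimates. More recently, Liu, Shi and Wang treated point sources with finitely many wave numbers \cite{LSW1} and extended sources with an interval of wave numbers \cite{LSW2}. We are not aware of an earlier sharp lower bound over all choices of the wave numbers.

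In the present work we determine, to leading order as $N\to\infty$, how far the number of wave numbers in \cite{CGZ} can be reduced. The answer involves the lemniscate constant
\[
\varpi=2\int_0^1\frac{\mathrm dt}{\sqrt{1-t^4}}=2.6220\ldots,\qquad\text{through}\qquad c_*=\frac{\pi}{\sqrt2\,\varpi}=0.8472\ldots.
\]
Suppose that $cN$ wave numbers may be used, that the receivers fill a circle around the square, and that the error is measured in the worst case over the unit ball of $L^2$. There are three regimes.
\begin{itemize}
\item If $c<c_*$, no deterministic method is asymptotically better than returning zero. This holds even for exact phased data and adaptively chosen wave numbers (Theorem \ref{thm:lower}).
\item If $c>c_*$, exact phaseless data determine the coefficients with an exponentially small error (Theorem \ref{thm:upper}). However, as long as $c<2$, an exponentially small absolute error in the data defeats every method whose wave numbers are at least $k_0$ (Theorem \ref{thm:unstable}).
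\item If $c>2$, there is a method that amplifies absolute errors by at most a power of $N$ (Theorem \ref{thm:stable}).
\end{itemize}
The cases $c=c_*$ and $c=2$ are not decided here. We also prove that the optimal error from exact data at $n$ wave numbers, over the sources in the unit ball of $H^s$, is asymptotic to $(a/(2\varpi n))^s$ (Theorem \ref{thm:sobolev}).

The lemniscate constant comes from the pair of measurements $(u,\Delta u)$. This pair separates the propagating and the evanescent parts of the wave, so one wave number $k$ reveals the Fourier transform of the source on the two complex quadrics $\zeta\cdot\zeta=\pm k^2$. With the propagating part alone, $2\varpi$ is replaced by the Nyquist constant $\pi$. A count of equations suggests that the evanescent part should double the resolution. But the two quadrics cannot be placed independently, and the true gain is $2\varpi/\pi=1.669\ldots$.

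The proofs use logarithmic potential theory. The construction of entire functions of exponential type from an extremal subharmonic function follows an idea of Koosis \cite{Koosis}, and Abel-type formulas are familiar from equilibrium problems with an external field \cite{BR, ST}. The main new step is the exact solution of the extremal problem for zeros that come in pairs $\pm k^2$ (Lemmas \ref{lem:primal}, \ref{lem:dual} and \ref{lem:contact}). Theorem \ref{thm:stable} is a routine application of the sampling theorem, included to show that Theorem \ref{thm:unstable} is sharp.

Section \ref{sec:prelim} formulates the problem and proves the identities that produce $\varpi$. Section \ref{sec:lower} contains the lower bound and Section \ref{sec:upper} the matching reconstruction. Noisy data are considered in Section \ref{sec:noise}.

\section{Preliminaries}\label{sec:prelim}

We first describe the model and the class of methods. Next we recall what the data at one wave number determine, and finally we prepare two lemmas on Green potentials.

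\subsection{Model problem}

Let $a>0$, $V_0=(-a,a)^2$ and $R>\sqrt2a$. Write $B_r=\{x\in\R^2:|x|<r\}$ and $\Gamma_r=\partial B_r$. A source is a function $S\in L^2(V_0)$, independent of the wave number and extended by zero. For $k>0$, the outgoing solution of
\[
\Delta^2u-k^4u=S\quad\text{in }\R^2
\]
is $u(x,k)=\int\Phi_k(x,y)S(y)\dd y$, where
\begin{equation}\label{eq:Phi}
\Phi_k(x,y)=\frac1{8k^2}\Big(\ii H_0^{(1)}(k|x-y|)-\frac2\pi K_0(k|x-y|)\Big).
\end{equation}
Here $H_m^{(1)}$ and $K_m$ are the Hankel and modified Bessel functions. We denote the $L^2$ norm by $\|\cdot\|$ and put
\[
\widehat S(\zeta)=\int S(x)\e^{-\ii\zeta\cdot x}\dd x\quad(\zeta\in\CC^2),\qquad
\|S\|_s^2=\frac1{4\pi^2}\int_{\R^2}(1+|\xi|^2)^s|\widehat S(\xi)|^2\dd\xi.
\]
The dot product is bilinear. The target of the Fourier method is the orthogonal projection
\begin{equation}\label{eq:SN}
S_N(x)=\frac1{4a^2}\sum_{|\bm l|_\infty\le N}\widehat S\Big(\frac{\pi\bm l}a\Big)\e^{\ii\frac\pi a\bm l\cdot x},\qquad x\in V_0.
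\end{equation}

\begin{definition}
An $n$-frequency method $\mathcal A$ is a deterministic procedure that selects at most $n$ positive wave numbers, one after another, and returns a function $\mathcal A(S)\in L^2(V_0)$. Its choices and its output depend on $S$ only through the fields $u(\cdot,k)$ in $\{|x|\ge R\}$ at the wave numbers already selected.
\end{definition}

The field of an auxiliary source is known and is simply added to $u$. The definition therefore covers phased and phaseless measurements with any number of auxiliary sources.

\begin{problem}[Number of wave numbers]\label{pro:N}
Find the least growth of $n=n(N)$ for which there are $n$-frequency methods with $\sup_{\|S\|\le1}\|S_N-\mathcal A(S)\|\to0$ as $N\to\infty$.
\end{problem}

\begin{problem}[Optimal recovery]\label{pro:s}
For $s>0$, find the asymptotic behavior of
\[
E_s(n)=\inf_{\mathcal A}\ \sup\big\{\|S-\mathcal A(S)\|:S\in L^2(V_0),\ \|S\|_s\le1\big\},
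\]
where the infimum is over all $n$-frequency methods.
\end{problem}

Throughout, $C$ and $\gamma$ are positive constants that may change from line to line. They depend on the geometry and on parameters declared to be fixed, but never on $N$, $n$, $S$ or the wave numbers. We write $\sinc z=(\sin z)/z$.

\subsection{Phase retrieval and Green's formula}

Our wave numbers will not belong to $\K_N$, so we use a phase retrieval formula that is valid for every $k>0$. As in \cite{JLZ}, we vary the strength of one auxiliary source. Fix $z\in B_R\setminus\overline{V_0}$. The \emph{phaseless data} at $k$ are
\begin{equation}\label{eq:data}
I_\alpha^\square(x)=\big|\square u(x,k)+\alpha\,\square\Phi_k(x,z)\big|,\qquad x\in\Gamma_R,\quad\alpha\in\{0,1,\ii\},
\end{equation}
where $\square$ is the identity or $\Delta$. These are six intensities per receiver, the same number as in \cite{CGZ}. Expanding the squares gives
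\begin{equation}\label{eq:retrieve}
2\,\square u\,\overline{\square\Phi_k}=(I_1^\square)^2+\ii(I_\ii^\square)^2-(1+\ii)\big((I_0^\square)^2+|\square\Phi_k|^2\big).
\end{equation}
For $t>0$ we have \cite[(10.9.30), (10.32.17)]{DLMF}
\begin{equation}\label{eq:Nicholson}
|H_m^{(1)}(t)|^2=\frac8{\pi^2}\int_0^\infty K_0(2t\sinh r)\cosh(2mr)\dd r,\quad
K_0(t)^2=2\int_0^\infty K_0(2t\cosh r)\dd r.
\end{equation}
Since $K_0$ is decreasing, $|H_0^{(1)}|>\frac2\pi K_0$. Hence neither $\Phi_k$ nor $\Delta\Phi_k=-\frac18(\ii H_0^{(1)}+\frac2\pi K_0)$ vanishes on $\Gamma_R$, and \eqref{eq:retrieve} determines $u$ and $\Delta u$ there.

Outside $\overline{V_0}$, the propagating part $u_H=\frac12(u-k^{-2}\Delta u)$ solves the Helmholtz equation, and the evanescent part $u_M=\frac12(u+k^{-2}\Delta u)$ solves the modified Helmholtz equation. Separation of variables gives both in $\{|x|\ge R\}$ from their values on $\Gamma_R$; see \cite{CGYZ, CGZ}. If $\rho>R$ and $\Delta^2v=k^4v$ in $\R^2$, Green's formula yields
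\begin{equation}\label{eq:Green}
\int_{V_0}Sv\dd x=\int_{\Gamma_\rho}\big(v\,\partial_\nu\Delta u-\Delta u\,\partial_\nu v+\Delta v\,\partial_\nu u-u\,\partial_\nu\Delta v\big)\dd s.
\end{equation}
Thus the phaseless data at $k$ determine $\int Sv$ for every such $v$.

\subsection{Green potentials and the lemniscate constant}

The map $\lambda\mapsto\sqrt{1-\lambda}$ takes $\CC\setminus[1,\infty)$ conformally onto the right half-plane. At real points $\lambda,\mu<1$, the Green function of this slit plane is therefore
\[
g(\lambda,\mu)=\log\left|\frac{\sqrt{1-\lambda}+\sqrt{1-\mu}}{\sqrt{1-\lambda}-\sqrt{1-\mu}}\right|
=\int_{\max(\lambda,\mu)}^1\frac{\mathrm d\tau}{\sqrt{(\tau-\lambda)(\tau-\mu)}}.
\]
For a positive measure $\eta$ on $(-\infty,1)$, Tonelli's theorem gives
\begin{equation}\label{eq:Abel}
G\eta(\lambda):=\int g(\lambda,\mu)\dd\eta(\mu)=\int_\lambda^1\frac{A\eta(\tau)}{\sqrt{\tau-\lambda}}\dd\tau,\qquad
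A\eta(\tau):=\int_{\mu<\tau}\frac{\mathrm d\eta(\mu)}{\sqrt{\tau-\mu}}.
\end{equation}

Let $\mm$ be the distribution of $(1-t^2)\cos\phi$, where $(t,\phi)$ is uniformly distributed in $(0,1)\times(0,\pi)$. It is an even probability measure on $(-1,1)$, with the positive density
\begin{equation}\label{eq:m}
\frac{\mathrm d\mm}{\mathrm d\mu}=\frac1{2\pi}\int_{|\mu|}^1\frac{\mathrm dr}{\sqrt{(1-r)(r^2-\mu^2)}}\le\frac1{\sqrt{8|\mu|}}.
\end{equation}
This will be the limit distribution of the rescaled numbers $\pm k^2$ in our construction.

\begin{lemma}\label{lem:primal}
For $0\le\lambda<1$, we have $G\mm(\lambda)=\varpi\sqrt{1-\lambda}$.
\end{lemma}

\begin{proof}
By \eqref{eq:Abel}, it suffices to show that $A\mm=\varpi/2$ on $(0,1)$. Let $b_j=4^{-j}\binom{2j}j$, so that $(1-x)^{-1/2}=\sum_jb_jx^j$. Recall that
\[
\int_0^1(1-t^2)^j\dd t=\frac1{(2j+1)b_j},\qquad\frac1\pi\int_0^\pi\cos^{2j}\phi\dd\phi=b_j.
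\]
For $\tau>1$, termwise integration gives
\[
\int\frac{\mathrm d\mm(\mu)}{\sqrt{\tau-\mu}}=\sum_{j\ge0}\frac{b_j\,\tau^{-2j-1/2}}{4j+1}
=\int_0^{1/\sqrt\tau}\frac{\mathrm dt}{\sqrt{1-t^4}}
=\frac\varpi2-\int_1^\tau\frac{\mathrm dx}{2\sqrt{x^3-x}}.
\]
Continue the first and last expressions analytically through the upper half-plane to a point $\tau\in(0,1)$. The last integral becomes purely imaginary. By \eqref{eq:m} and dominated convergence, the real part of the first expression tends to $A\mm(\tau)$.
\end{proof}

The next lemma is the dual statement. It involves the function
\[
Q(\mu)=\frac1\pi\int_{\max(\mu,0)}^1\sqrt{\frac{\tau}{(1-\tau^2)(\tau-\mu)}}\dd\tau,\qquad\mu<1.
\]

\begin{lemma}\label{lem:dual}
The function $Q$ is positive and increasing, and
\begin{equation}\label{eq:Q}
Q(\mu)+Q(-\mu)=1,\qquad|\mu|<1.
\end{equation}
If $\eta$ is a finite positive measure on $(-\infty,1)$ and $G\eta(\lambda)\ge b\sqrt{1-\lambda}$ on $(0,1)$ for some $b>0$, then
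\begin{equation}\label{eq:dual}
b\le\pi\int\mathrm d\eta\qquad\text{and}\qquad b\le2\varpi\int Q\dd\eta.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $Q(0)=1/2$. For $0<\mu<1$, take the branch of
\[
f(\tau)=\sqrt{\frac{\tau}{(\tau^2-1)(\tau-\mu)}}
\]
that is holomorphic off $[-1,0]\cup[\mu,1]$ and behaves like $1/\tau$ at infinity. On both cuts it equals $-\ii|f|$ on the upper side and $\ii|f|$ on the lower side. By Cauchy's theorem, the integrals of $|f|$ over the two cuts add up to $\pi$. These integrals are $\pi Q(-\mu)$ and $\pi Q(\mu)$, which proves \eqref{eq:Q}. The function $Q$ increases on $(-\infty,0]$ by its definition, and then on $[0,1)$ by \eqref{eq:Q}.

Write $\sqrt{1-\lambda}=\frac12\int_\lambda^1(\tau-\lambda)^{-1/2}\dd\tau$. Multiply the assumed inequality by $\lambda^{\alpha-1/2}$, where $\alpha\ge0$, and integrate over $(0,1)$. Since $\int_0^\tau\lambda^{\alpha-1/2}(\tau-\lambda)^{-1/2}\dd\lambda$ is a positive multiple of $\tau^\alpha$, formula \eqref{eq:Abel} gives
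\begin{equation}\label{eq:W}
\int_0^1W(\tau)A\eta(\tau)\dd\tau\ge\frac b2\int_0^1W(\tau)\dd\tau
\end{equation}
for $W=\tau^\alpha$. By monotone convergence, \eqref{eq:W} holds for every series of such powers with nonnegative coefficients.

For $W=(1-\tau)^{-1/2}$, the left side is at most $\pi\int\mathrm d\eta$ and the right side is $b$. For $W=\sqrt{\tau/(1-\tau^2)}$, the left side is $\pi\int Q\dd\eta$. In terms of the beta function, $\int_0^1W=\frac12\mathrm B(\frac34,\frac12)$ and $\varpi=\frac12\mathrm B(\frac14,\frac12)$. The product of these two numbers is $\pi$, so the right side is $\pi b/(2\varpi)$. This proves \eqref{eq:dual}.
\end{proof}

\section{Lower bound by nonradiating sources}\label{sec:lower}

In this section we construct, for any $n$ wave numbers, a source that radiates at none of them and oscillates at a frequency not much larger than $2\varpi n/a$. Its Fourier transform will contain a factor $F(\zeta\cdot\zeta)$, where $F$ is entire and vanishes at the points $\pm k^2$. We first construct a subharmonic model of $\log|F|$.

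Fix $b>0$ and let
\[
h(\lambda)=|\Im\sqrt\lambda|=\sqrt{(|\lambda|-\Re\lambda)/2},\qquad\lambda\in\CC.
\]
This function vanishes on $[0,\infty)$ and is harmonic elsewhere. The second formula for $h$ shows that
\begin{equation}\label{eq:h}
|h(\lambda)-h(\lambda')|\le|\lambda-\lambda'|^{1/2},\quad
h(\lambda)\le\Re\sqrt{L-\lambda}\ \ (L\ge0),\quad
h(\zeta\cdot\zeta)\le|\Im\zeta|\ \ (\zeta\in\CC^2).
\end{equation}

Let $Z$ be a finite list of real numbers, with repetitions allowed, \emph{at least one of which is negative}. Put $P_Z(\lambda)=\prod_{\mu\in Z}(\lambda-\mu)$. Let $\mathcal F(Z)$ be the class of functions $\psi=\log|P_Z|+\varphi$ such that $\varphi$ is subharmonic in $\CC$ and $\psi\le bh$.

\begin{lemma}\label{lem:envelope}
The class $\mathcal F(Z)$ has a largest element $\psi_Z=\log|P_Z|+\varphi_Z$. Let $\mathcal C_Z=\{\psi_Z=bh\}$ be its contact set and $\sigma_Z=\Delta\varphi_Z/(2\pi)$. Then:
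\begin{itemize}
\item[(a)] $b\sqrt r-\psi_Z(-r)$ stays bounded as $r\to+\infty$;
\item[(b)] $\varphi_Z$ is continuous, and $\mathcal C_Z$ is a closed unbounded subset of $[0,\infty)\setminus Z$ that contains $\supp\sigma_Z$;
\item[(c)] if $L\in\mathcal C_Z$ and $L>\max Z$, then $[L,\infty)\subset\mathcal C_Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d=\#Z$. After subtraction of a constant, the function
\[
\log\big|P_Z(\lambda)\sinc^{2d}\big(b\sqrt\lambda/(2d)\big)\big|
\]
belongs to $\mathcal F(Z)$, and it has the growth stated in (a). The obstacle $\Theta=bh-\log|P_Z|$ is continuous with values in $(-\infty,\infty]$. The subharmonic functions $\varphi\le\Theta$ are locally uniformly bounded above; near $Z$ this follows from the maximum principle. The upper semicontinuous regularization $\varphi_Z$ of their supremum is therefore subharmonic, and $\varphi_Z\le\Theta$. This gives the largest element and (a).

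The set $\{\varphi_Z<\Theta\}$ is open. Poisson modification on small discs shows that $\varphi_Z$ is harmonic there, so $\supp\sigma_Z\subset\mathcal C_Z$. In $\CC\setminus[0,\infty)$, the function $\psi_Z-bh$ is subharmonic and nonpositive, and it equals $-\infty$ at a point of $Z$. Hence it is strictly negative there, and $\mathcal C_Z\subset[0,\infty)\setminus Z$. On $\supp\sigma_Z$ the function $\varphi_Z$ equals $\Theta$, so its restriction to this set is finite and continuous. By the continuity principle \cite[Theorem 3.1.3]{Ransford}, $\varphi_Z$ is continuous in $\CC$.

Since $\varphi_Z$ has order less than one, its Hadamard representation \cite[Chapter 4]{HK} reads
\begin{equation}\label{eq:Hadamard}
\varphi_Z(\lambda)=\varphi_Z(\ii)+\int\log\Big|\frac{\lambda-x}{\ii-x}\Big|\dd\sigma_Z(x).
\end{equation}
If $\mathcal C_Z$ were bounded, $\psi_Z$ would grow only logarithmically, contrary to (a). This proves (b).

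Suppose that (c) fails. Then $[L,\infty)\setminus\mathcal C_Z$ has a component that is a bounded open interval. The function $\psi_Z$ is negative in this interval and tends to zero at both ends. The interval meets neither $Z$ nor $\supp\sigma_Z$, so $\psi_Z$ is concave there by \eqref{eq:Hadamard}. This is a contradiction.
\end{proof}

The following bound on the first contact point is the key estimate. It makes no assumption on the size or the spacing of the wave numbers.

\begin{lemma}\label{lem:contact}
Let $L=\min\mathcal C_Z$. Then $b\sqrt L\le\pi\,\#Z$. If $Z=\{\pm k_1^2,\dots,\pm k_n^2\}$ with all $k_j>0$, then
\[
b\sqrt L\le2\varpi n.
\]
\end{lemma}

\begin{proof}
We may assume that $L>0$. Rescaling $\lambda$ replaces $b$ by $b\sqrt L$ and $Z$ by $Z/L$, so we may also assume that $L=1$. Since $1\notin Z$, the list $Z$ splits into $Z_0\subset(-\infty,1)$ and $Z_1\subset(1,\infty)$. Put $p=\#Z_1$, and let $\psi_0,\varphi_0,\sigma_0$ be the objects given by Lemma \ref{lem:envelope} for $Z_0$. From $\mathcal F(Z)\subset\mathcal F(Z_0)$ we get $\psi_0\ge\psi_Z$, and thus $1\in\mathcal C_{Z_0}$. By Lemma \ref{lem:envelope}(c),
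\begin{equation}\label{eq:slit}
\psi_0=0\quad\text{on }[1,\infty).
\end{equation}

\emph{Step 1: $\sigma_0([0,1))\le p$.} If $p=0$, then $\sigma_0=\sigma_Z$ and the claim follows from the definition of $L$. Suppose that $p\ge1$ and that the claim fails. Then there is a positive measure $\sigma'\le\sigma_0$ of mass $p$ whose support $K$ is a compact subset of $[0,1)$. We move this mass to $Z_1$.

Let $U(\lambda)=\int\log|\lambda-x|\dd\sigma'(x)$. By \eqref{eq:Hadamard}, $\varphi_0=U+\varphi_1$ with $\varphi_1$ subharmonic. Both terms are upper semicontinuous and their sum is finite and continuous, so $U$ is continuous. The function $Y=\log|P_{Z_1}|-U$ is upper semicontinuous, is subharmonic off $K$, and tends to zero at infinity. By the maximum principle on the Riemann sphere, $Y$ attains its maximum at some $x_0\in K$. Consequently
\[
\psi_0+Y-Y(x_0)=\log|P_Z|+\varphi_1-Y(x_0)
\]
belongs to $\mathcal F(Z)$. Its value at $x_0$ is $\psi_0(x_0)=0$, because $K\subset\supp\sigma_0$. Hence $x_0\in\mathcal C_Z$, which contradicts $x_0<1=L$.

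\emph{Step 2: a Green potential.} Let
\[
\eta=\sum_{\mu\in Z_0}\delta_\mu+\sigma_0|_{[0,1)},\qquad q(\lambda)=b\,\Re\sqrt{1-\lambda}-\psi_0(\lambda).
\]
In $\CC\setminus[1,\infty)$, the function $q$ is superharmonic with Riesz measure $\eta$, and $q\ge0$ by \eqref{eq:h}. The Riesz decomposition \cite[Theorem 4.5.4]{Ransford} writes $q$ as the Green potential of $\eta$ plus a harmonic function $q_1$ with $0\le q_1\le q$. By \eqref{eq:slit} and continuity, $q$ tends to zero at every point of the slit.

A nonnegative harmonic function in the right half-plane with zero boundary values is a multiple of the real part. Thus $q_1$ is a multiple of $\Re\sqrt{1-\lambda}$. By Lemma \ref{lem:envelope}(a), $q(-r)$ stays bounded as $r\to+\infty$, so $q_1=0$. Since $\psi_0\le0$ on $(0,1)$, we obtain
\[
G\eta(\lambda)=q(\lambda)\ge b\sqrt{1-\lambda},\qquad0<\lambda<1.
\]

\emph{Step 3: counting.} By Step 1, the mass of $\eta$ is at most $\#Z$. The first inequality in \eqref{eq:dual} gives the first assertion.

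Now let $Z=\{\pm k_j^2\}$. By \eqref{eq:Q}, each of the $n-p$ pairs with $k_j<1$ contributes exactly $1$ to $\int Q\dd\eta$. Each of the other $p$ pairs contributes $Q(-k_j^2)\le Q(-1)$. Finally, $Q\le1-Q(-1)$ on $[0,1)$, so Step 1 gives
\[
\int Q\dd\eta\le(n-p)+p\,Q(-1)+p\,\big(1-Q(-1)\big)=n.
\]
The second inequality in \eqref{eq:dual} completes the proof.
\end{proof}

To pass to entire functions, we use the one-dimensional case of the Ohsawa--Takegoshi theorem \cite{OT}. It provides an absolute constant $C_0$ with the following property. If $\phi$ is subharmonic in $\CC$ and $\phi(L)$ is finite, then there is an entire function $f$ such that
\begin{equation}\label{eq:OT}
f(L)=1,\qquad\int_\CC\frac{|f(\lambda)|^2\e^{-\phi(\lambda)}}{(1+|\lambda-L|^2)^2}\dd^2\lambda\le C_0\,\e^{-\phi(L)}.
\end{equation}

\begin{lemma}\label{lem:entire}
Let $t=\sqrt{\min\mathcal C_Z}$. There is an entire function $F$, divisible by $P_Z$, such that
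\begin{equation}\label{eq:F}
F(t^2)=1,\qquad|F(\lambda)|\le C(1+|\lambda-t^2|)^2\e^{bh(\lambda)}\quad(\lambda\in\CC),
\end{equation}
where $C$ depends only on $b$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:OT} with $\phi=2\varphi_Z$ and $L=t^2$, and set $F=P_Zf/P_Z(L)$. Since $\psi_Z\le bh$ and $\psi_Z(L)=0$,
\[
\int_\CC\frac{|F|^2\e^{-2bh}}{(1+|\lambda-L|^2)^2}\dd^2\lambda\le C_0.
\]
By \eqref{eq:h}, $h$ differs by at most $1$ on a unit disc from its value at the center. The mean value inequality for $|F|^2$ on unit discs gives \eqref{eq:F}.
\end{proof}

Next we localize in frequency along the diagonal direction $\omega_0=(1,1)/\sqrt2$. For $\delta>0$, put $\chi(\zeta)=\sinc(\delta\zeta_1/\sqrt2)\sinc(\delta\zeta_2/\sqrt2)$ and define $S^0$ by
\begin{equation}\label{eq:packet}
\widehat{S^0}(\zeta)=F(\zeta\cdot\zeta)\,\chi\Big(\frac{\zeta-t\omega_0}N\Big)^N.
\end{equation}

\begin{lemma}\label{lem:packet}
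Fix $b,\delta,\beta,\Lambda>0$ and $m\ge3$. Let $F$ be an entire function satisfying \eqref{eq:F} with $0\le t\le\Lambda N$. For large $N$, the function $S^0$ is continuous and supported in $\overline{B_{b+\delta}}$. It satisfies $\widehat{S^0}(t\omega_0)=1$, $\|\widehat{S^0}\|_{L^1}\le CN^6$, and
\begin{equation}\label{eq:tail}
|\widehat{S^0}(\xi)|\le C\e^{-\gamma N}(1+|\xi|)^{-m}\qquad\text{for }\xi\in\R^2,\ |\xi-t\omega_0|\ge\beta N.
\end{equation}
If a polynomial $P$ divides $F$, then $S^0=P(-\Delta)w$ for some $w$ supported in $\overline{B_{b+\delta}}$.
\end{lemma}

\begin{proof}
We have $|\chi(\zeta)|\le\e^{\delta|\Im\zeta|}$. By \eqref{eq:h} and \eqref{eq:F}, $|\widehat{S^0}(\zeta)|$ is at most a polynomial in $|\zeta|$ times $\e^{(b+\delta)|\Im\zeta|}$. The same is true with $F/P$ in place of $F$. Both statements on supports follow from the Paley--Wiener--Schwartz theorem.

For real $\xi=t\omega_0+Np$, we have $1+|\xi|\le CN(1+|p|)$ and $|F(|\xi|^2)|\le CN^4(1+|p|)^4$. Moreover, $|\chi(p)|\le C/(1+|p|)$ and
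\begin{equation}\label{eq:qbeta}
q_\beta:=\sup\{|\chi(p)|:p\in\R^2,\ |p|\ge\beta\}<1.
\end{equation}
Thus $(1+|\xi|)^m|\widehat{S^0}(\xi)|\le CN^{m+4}q_\beta^{N-m-4}$ for $|p|\ge\beta$, which gives \eqref{eq:tail}. For $|p|\le\beta$ we have $|\widehat{S^0}(\xi)|\le CN^4$. The $L^1$ bound and the continuity of $S^0$ follow.
\end{proof}

We can now prove the lower bound for Problem \ref{pro:N}.

\begin{theorem}\label{thm:lower}
Fix $0<c<c_*$ and let $N$ be large. For every set $\K$ of at most $cN$ positive wave numbers, there is a real source $S$ supported in $B_a$ such that
\[
\|S\|=1,\qquad\|S-S_N\|\le C\e^{-\gamma N},\qquad u(x,k)=0\quad\text{for }|x|\ge a,\ k\in\K.
\]
Consequently, every $n$-frequency method with $n\le cN$ satisfies
\[
\sup_{\|S\|\le1}\|S_N-\mathcal A(S)\|\ge1-C\e^{-\gamma N}.
\]
\end{theorem}

\begin{proof}
We may assume that $\K$ is not empty. Fix $b$ and $\delta$ with $ac/c_*<b<b+\delta<a$. Apply Lemmas \ref{lem:contact} and \ref{lem:entire} to $Z=\{\pm k^2:k\in\K\}$. They give $F$ and $t\le2\varpi cN/b$, so that
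\[
|t\omega_0|_\infty\le\frac c{c_*}\,\frac{\pi N}b=\Big(\frac\pi a-\beta\Big)N
\]
with a fixed $\beta>0$. Define $S^0$ by \eqref{eq:packet}. Estimate \eqref{eq:tail} applies at $\pi\bm l/a$ whenever $|\bm l|_\infty>N$, so Parseval's identity gives $\|S^0-S^0_N\|\le C\e^{-\gamma N}$. On the other hand, $1=\widehat{S^0}(t\omega_0)\le2a\|S^0\|$.

Let $S$ be the real or the imaginary part of $S^0$, whichever has the larger norm, normalized in $L^2$. The projection \eqref{eq:SN} commutes with complex conjugation, so $\|S-S_N\|\le C\e^{-\gamma N}$. For $k\in\K$, the polynomial $\lambda^2-k^4$ divides $F$. Hence $S=(\Delta^2-k^4)w$ with $w$ supported in $B_a$, and $u(\cdot,k)=w$.

Finally, run a given method on the zero source, and let $\K$ be the set that it selects. For the corresponding sources $S$ and $-S$, it makes the same choices and returns the same output. For one of them, its error is at least $\|S_N\|\ge1-C\e^{-\gamma N}$.
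\end{proof}

\section{Reconstruction from the optimal wave numbers}\label{sec:upper}

In this section we show that the constant $c_*$ cannot be increased. The Fourier method takes for $v$ in \eqref{eq:Green} a single plane wave. We shall instead approximate each plane wave by a sum of propagating and evanescent waves, with wave numbers from one short list.

\begin{definition}[Lemniscatic wave numbers]\label{def:k}
Fix $0<\theta<1$. For $n\ge1$, let $0<\mu_1<\dots<\mu_n<1$ be determined by $\mm((0,\mu_j))=(2j-1)/(4n)$, where $\mm$ is given by \eqref{eq:m}. Set
\[
\Omega=\frac{2\varpi\theta n}a,\qquad k_j=\Omega\sqrt{\mu_j},\qquad j=1,\dots,n.
\]
\end{definition}

For $\xi\in\R^2$, let $X_j$ be the four-dimensional space of solutions $f(x_1)$ of
\[
(\xi_2^2-\partial_{x_1}^2)^2f=k_j^4f.
\]
Write the orthogonal projection of $\e^{-\ii\xi_1x_1}$ onto $X=X_1\oplus\dots\oplus X_n$ in $L^2(-a,a)$ as $\sum_jf_j$, with $f_j\in X_j$. Put
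\begin{equation}\label{eq:v}
v_{\xi,j}(x)=f_j(x_1)\e^{-\ii\xi_2x_2},\qquad v_\xi=\sum_{j=1}^nv_{\xi,j}.
\end{equation}
Then $\Delta^2v_{\xi,j}=k_j^4v_{\xi,j}$ in $\R^2$. The space $X$ is the kernel of $P(\xi_2^2-\partial_{x_1}^2)$, where $P(\lambda)=\prod_j(\lambda^2-k_j^4)$. In particular, $v_\xi$ depends continuously on $\xi$.

\begin{lemma}\label{lem:approx}
For $|\xi|\le\theta\Omega$, we have $\|\e^{-\ii\xi\cdot x}-v_\xi\|_{L^2(V_0)}\le C\e^{-\gamma n}$.
\end{lemma}

\begin{proof}
By duality, it suffices to bound $|F(\xi_1)|$ for
\[
F(z)=\int_{-a}^ap(x)\e^{-\ii zx}\dd x,
\]
where $\|p\|_{L^2(-a,a)}\le1$ and $\int_{-a}^apf=0$ for all $f\in X$. For such $p$, we have $|F(z)|\le\sqrt{2a}\,\e^{a|\Im z|}$, and $F(z)/P(z^2+\xi_2^2)$ is entire.

Let $T=(\Omega^2-\xi_2^2)^{1/2}$ and $D=\CC\setminus\{z\in\R:|z|\ge T\}$. In $D$, the function $w(z)=\sqrt{T^2-z^2}$ is holomorphic with positive real part, and $\Re w\ge|\Im z|$ by \eqref{eq:h}. Put $w_{j,\pm}=\Omega\sqrt{1\mp\mu_j}$ and
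\[
\mathcal B(z)=\prod_{j,\pm}\frac{w_{j,\pm}-w(z)}{w_{j,\pm}+w(z)}=\frac{P(z^2+\xi_2^2)}{\prod_{j,\pm}(w_{j,\pm}+w(z))^2}.
\]
Then $F\e^{-aw}/\mathcal B$ is holomorphic in $D$, and $|\mathcal B|\to1$ at the slits and at infinity. The maximum principle gives $|F|\le\sqrt{2a}\,|\mathcal B|\,\e^{a\Re w}$ in $D$. At $z=\xi_1$, with $\lambda=|\xi|^2/\Omega^2\in[0,\theta^2]$, this reads
\begin{equation}\label{eq:Blaschke}
|F(\xi_1)|\le\sqrt{2a}\,\exp\big(a\Omega\sqrt{1-\lambda}-2n\,G\mm_n(\lambda)\big),\qquad\mm_n=\frac1{2n}\sum_{j=1}^n(\delta_{\mu_j}+\delta_{-\mu_j}).
\end{equation}

The measures $\mm_n$ converge weakly to $\mm$. For each $M>0$, the kernel $\min(g,M)$ is continuous on $[0,\theta^2]\times[-1,1]$. Hence $\int\min(g,M)\dd\mm_n\to\int\min(g,M)\dd\mm$ uniformly in $\lambda$. As $M\to\infty$, the last integral increases to $\varpi\sqrt{1-\lambda}$ by Lemma \ref{lem:primal}, and the convergence is uniform by Dini's theorem. Therefore $G\mm_n(\lambda)\ge\varpi\sqrt{1-\lambda}-o(1)$ uniformly on $[0,\theta^2]$. The exponent in \eqref{eq:Blaschke} is then at most
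\[
-2\varpi n(1-\theta)\sqrt{1-\theta^2}+o(n),
\]
which proves the lemma.
\end{proof}

The resulting method is stated in Algorithm \ref{alg}. Like the method of \cite{CGZ}, it needs no forward solver.

\begin{algorithm}[ht]
\caption{Fourier method with lemniscatic wave numbers}\label{alg}
\textbf{Step 1} Choose $\theta$ and $n$, and take $k_1,\dots,k_n$ from Definition \ref{def:k}.\\
\textbf{Step 2} Measure the data \eqref{eq:data} at each $k_j$, and retrieve $u$ and $\Delta u$ by \eqref{eq:retrieve}.\\
\textbf{Step 3} For $\xi=\pi\bm l/a$ with $|\bm l|_\infty\le N$, compute the functions $v_{\xi,j}$ in \eqref{eq:v}.\\
\textbf{Step 4} Evaluate $s^\sharp(\xi)=\sum_j\int_{V_0}Sv_{\xi,j}\dd x$ by \eqref{eq:Green}.\\
\textbf{Step 5} Return the sum $S_N^\sharp$ obtained from \eqref{eq:SN} by replacing $\widehat S$ with $s^\sharp$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $c>c_*$ and $\theta\in(0,1)$ with $\theta^2c>c_*$, and let $n=\lfloor cN\rfloor$. For large $N$ and exact phaseless data, Algorithm \ref{alg} satisfies
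\[
\|S_N-S_N^\sharp\|\le C\e^{-\gamma N}\|S\|\qquad\text{for every }S\in L^2(V_0).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:approx} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pointwise}
|\widehat S(\xi)-s^\sharp(\xi)|\le C\e^{-\gamma n}\|S\|,\qquad|\xi|\le\theta\Omega.
\end{equation}
For large $N$ and $|\bm l|_\infty\le N$, we have $|\pi\bm l/a|\le\sqrt2\pi N/a=2\varpi c_*N/a\le\theta\Omega$. Parseval's identity, applied to the $(2N+1)^2$ coefficients, gives the result.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} solve Problem \ref{pro:N} to leading order. The saving does not rely on much higher frequencies, since $k_n<\Omega\le(c/c_*)\max\K_N$. We now turn to Problem \ref{pro:s}.

\begin{theorem}\label{thm:sobolev}
For every $s>0$,
\[
\lim_{n\to\infty}n^sE_s(n)=\Big(\frac a{2\varpi}\Big)^s.
\]
The limit is the same if the methods must use the exact phaseless data \eqref{eq:data} at wave numbers fixed in advance.
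\end{theorem}

\begin{proof}
For the upper bound, evaluate $s^\sharp(\xi)$ as in Algorithm \ref{alg} for all $|\xi|\le\theta\Omega$, and extend it by zero. Return its inverse Fourier transform, restricted to $V_0$. If $\|S\|_s\le1$, Plancherel's identity and \eqref{eq:pointwise} bound the error by
\[
Cn\,\e^{-\gamma n}+(\theta\Omega)^{-s}=(1+o(1))\Big(\frac a{2\varpi\theta^2n}\Big)^s.
\]
Here $\theta$ can be taken arbitrarily close to $1$.

For the lower bound, fix $\beta>0$ and $0<b<b+\delta<a$. Let $\K$ be the set that a given method selects for the zero source, enlarged to $n$ elements. Construct $S^0$ from $Z=\{\pm k^2:k\in\K\}$ by \eqref{eq:packet} with $N=n$. As in the proof of Theorem \ref{thm:lower}, $t\le2\varpi n/b$, $\|S^0\|\ge1/(2a)$, and $S^0$ does not radiate at any $k\in\K$. Using \eqref{eq:tail} with $m=s+3$, we get
\[
\|S^0\|_s\le\big(1+(t+\beta n)^2\big)^{s/2}\|S^0\|+C\e^{-\gamma n}\le(1+o(1))\Big(\frac{2\varpi}b+\beta\Big)^sn^s\|S^0\|,
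\]
uniformly in $\K$. The method cannot distinguish the sources $\pm S^0/\|S^0\|_s$, so its error is at least $\|S^0\|/\|S^0\|_s$. Let $n\to\infty$, and then $b\to a$ and $\beta\to0$.
\end{proof}

We close this section with a comparison. Suppose that only $u_H$ is observed, which amounts to the Helmholtz equation. In the lower bounds, take $Z=\{k^2:k\in\K\}\cup\{-1\}$ and use the first assertion of Lemma \ref{lem:contact}. In the upper bounds, take $\Omega=\pi\theta n/a$, $k_j=(j-\frac12)\Omega/n$ and $P(\lambda)=\prod_j(\lambda-k_j^2)$. The $n$ rescaled zeros then have the limit distribution $\mathrm d\mu/(2\sqrt\mu)$ on $(0,1)$, whose Green potential is $\pi\sqrt{1-\lambda}$ by \eqref{eq:Abel}. The same proofs give the three preceding theorems with $\pi$ in place of $2\varpi$ and $\sqrt2$ in place of $c_*$. Thus the evanescent part improves the resolution by exactly the factor $2\varpi/\pi$.

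\section{Stability of the reconstruction}\label{sec:noise}

Algorithm \ref{alg} uses waves that are exponentially small at the receivers. In this section we show that sensitivity to noise is unavoidable for $c<2$. We allow only wave numbers $k\ge k_0=\pi/(30a)$, and we assume that every quantity measured on $\Gamma_R$ carries an arbitrary error of modulus at most $\varepsilon$. This absolute noise model differs from the relative one in \cite{CGZ}.

\begin{theorem}\label{thm:unstable}
Fix $0<c<2$ and let $N$ be large. For every set $\K\subset[k_0,\infty)$ with at most $cN$ elements, there is a source $S$ such that $\|S\|=1$, $\|S-S_N\|\le C\e^{-\gamma N}$, and
\[
|u(x,k)|+|\Delta u(x,k)|\le C\e^{-\gamma N}\qquad\text{for }x\in\Gamma_R,\ k\in\K.
\]
Consequently, if $\varepsilon\ge C\e^{-\gamma N}$, every deterministic method based on noisy values or intensities of the field and its Laplacian on $\Gamma_R$, at no more than $cN$ such wave numbers, recovers $S_N$ with worst-case error at least $1-C\e^{-\gamma N}$ over $\|S\|\le1$. This holds for any auxiliary sources.
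\end{theorem}

\begin{proof}
We construct a source in a disc of radius close to $\sqrt2a$ and show that it concentrates along the diagonal of $V_0$.

\emph{Step 1: construction.} Fix $c'\in(c,2)$ and $b$ with $c'a/\sqrt2<b<\sqrt2a$, and put $\delta=(\sqrt2a-b)/4$. Let $Z$ consist of the numbers $k^2$, $k\in\K$, and of $M=\lfloor(c'-c)N\rfloor$ copies of $-1$. Lemmas \ref{lem:contact} and \ref{lem:entire} give $F$ and $t\le\pi c'N/b$. Hence
\begin{equation}\label{eq:inside}
|t\omega_0|_\infty\le(\pi/a-\beta_0)N
\end{equation}
with a fixed $\beta_0>0$. The function $F$ has a zero of order at least $M$ at $-1$. Schwarz's lemma in the disc $|\lambda+1|\le2(1+t^2)$ gives
\[
1=F(t^2)\le C\,2^{-M}(1+t)^4\e^{2bt}.
\]
Therefore $t\ge\alpha N$ for large $N$, with a fixed $\alpha>0$. Define $S^0$ by \eqref{eq:packet}. It is supported in the closed disc of radius $\sqrt2a-3\delta$.

\emph{Step 2: $|S^0|\le C\e^{-\gamma N}$ outside $V_0$.} Let $x\in\supp S^0\setminus V_0$, and choose a unit vector $\omega\perp\omega_0$ with $x\cdot\omega\ge0$. Since $\sqrt2|x|_\infty=|x\cdot\omega_0|+x\cdot\omega$, we have $x\cdot\omega\ge3\delta$. Put $p_0=t\omega_0/N$. For $0<y\le1$, we shift the contour in the Fourier inversion formula to $N\zeta_p$, where $\zeta_p=p+\ii y\omega$ and $p\in\R^2$. This is allowed for large $N$, because $|\chi(\zeta)|\le C/(1+|\Re\zeta|)$ when $|\Im\zeta|\le1$. We obtain
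\[
|S^0(x)|\le CN^6\e^{-3\delta yN}\int_{\R^2}(1+|p|)^4\Big(\e^{bh(\zeta_p\cdot\zeta_p)}|\chi(\zeta_p-p_0)|\Big)^N\dd p.
\]
Let $\beta=\min\{\alpha/4,\ \alpha\delta/(2b)\}$ and $y\le\alpha/4$.

If $|p-p_0|\le\beta$, then $\Re(\zeta_p\cdot\zeta_p)\ge\alpha^2/4$ and $|\Im(\zeta_p\cdot\zeta_p)|\le2y\beta$. Hence $h(\zeta_p\cdot\zeta_p)\le2y\beta/\alpha\le\delta y/b$, and the bracket is at most $\e^{2\delta y}$.

If $|p-p_0|\ge\beta$, the bracket is at most $\e^{by}(q_\beta+Cy)$. This follows from \eqref{eq:h}, \eqref{eq:qbeta} and the boundedness of $\nabla\chi$ on $|\Im\zeta|\le1$. Fix $y$ so small that this number is less than $1$. The bracket is also at most $C/(1+|p|)$, and seven of its $N$ factors make the integral converge. Both regions thus contribute at most $C\e^{-\gamma N}$.

\emph{Step 3: the field of $S^0$.} Let $x\in\Gamma_R$ and $k\in\K$, and let $u^0$ be the field of $S^0$. Since $F(k^2)=0$, we have $S^0=(\Delta+k^2)w$ with $w$ supported in $B_{\sqrt2a}$. The Hankel term in \eqref{eq:Phi} therefore contributes nothing near $x$, and
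\[
\Delta u^0(x,k)=k^2u^0(x,k)=-\frac12(k^2-\Delta)^{-1}S^0(x)=-\frac12\int_0^\infty\e^{-k^2\tau}(\e^{\tau\Delta}S^0)(x)\dd\tau.
\]
We have $\|S^0\|_{L^1}\le CN^6$ and $\operatorname{dist}(x,\supp S^0)\ge R-\sqrt2a$. For $\tau\le1/N$, the Gaussian decay of the heat kernel gives $|\e^{\tau\Delta}S^0(x)|\le C\e^{-\gamma N}$. For $\tau\ge1/N$,
\[
|\e^{\tau\Delta}S^0(x)|\le\int|\widehat{S^0}(\xi)|\,\e^{-|\xi|^2/N}\dd\xi\le C\e^{-\gamma N},
\]
where we use \eqref{eq:tail} for $|\xi|\le\alpha N/2$ and the Gaussian factor elsewhere. Since $k\ge k_0$, it follows that $|u^0|+|\Delta u^0|\le C\e^{-\gamma N}$ on $\Gamma_R$.

\emph{Step 4: truncation.} Let $S$ be the restriction of $S^0$ to $V_0$. The kernels $\Phi_k$ and $\Delta\Phi_k$ are bounded on $\Gamma_R\times B_{\sqrt2a}$, uniformly in $k\ge k_0$. By Steps 2 and 3, the field of $S$ satisfies the required bound.

The $2a$-periodization of $S^0$ has the Fourier coefficients $\widehat{S^0}(\pi\bm l/a)/(4a^2)$. By Step 2, it differs from $S$ on $V_0$ by at most $C\e^{-\gamma N}$. Thus \eqref{eq:tail} and \eqref{eq:inside} give $\|S-S_N\|\le C\e^{-\gamma N}$. Also $2a\|S\|\ge|\widehat S(t\omega_0)|\ge1/2$ for large $N$, so $S$ can be normalized.

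Finally, let $\K$ be the set that a given method selects on the exact data of the zero source. For any auxiliary field $\Psi$ we have $\big||\square u+\square\Psi|-|\square\Psi|\big|\le|\square u|$. The exact data of the zero source are therefore admissible noisy data for both $S$ and $-S$. We conclude as in Theorem \ref{thm:lower}.
\end{proof}

Our last result shows that the constant $2$ is sharp. We have not tried to optimize the power of $N$.

\begin{theorem}\label{thm:stable}
Fix $c>2$. For large $N$, there is a method that uses the noisy phaseless data \eqref{eq:data} at $\lfloor cN\rfloor$ wave numbers in $[k_0,\infty)$ and returns $S_N^\varepsilon$ with
\[
\|S_N-S_N^\varepsilon\|\le C\big(\e^{-\gamma N}+N^8\varepsilon\big)\qquad\text{whenever }\|S\|\le1,\ 0\le\varepsilon\le1.
\]
\end{theorem}

\begin{proof}
Let $k\ge k_0$. The function $\sqrt t\,\big(|H_0^{(1)}(t)|-\frac2\pi K_0(t)\big)$ is positive and tends to $\sqrt{2/\pi}$ as $t\to\infty$. Hence $|\square\Phi_k(x,z)|\ge C^{-1}k^{-5/2}$ on $\Gamma_R$. The intensities are uniformly bounded, so \eqref{eq:retrieve} gives $u_H$ on $\Gamma_R$ with error at most $Ck^{5/2}\varepsilon$.

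Let $\hat u_m$ be the angular Fourier coefficients of $u_H$ on $\Gamma_R$. Graf's addition theorem and the Jacobi--Anger expansion give
\[
\widehat S(k\cos\vartheta,k\sin\vartheta)=-8\ii k^2\sum_{m\in\mathbb Z}\frac{(-\ii)^m\hat u_m}{H_m^{(1)}(kR)}\e^{\ii m\vartheta}.
\]
By \eqref{eq:Nicholson}, $|H_m^{(1)}(t)|$ increases with $|m|$. The three-term recurrence then gives $|H_{m+1}^{(1)}(t)|\ge3|H_m^{(1)}(t)|$ for $m\ge2t$. Thus $\sum_m|H_m^{(1)}(kR)|^{-1}\le Ck^{3/2}$, and we obtain $\widehat S$ on the circle $|\xi|=k$ with error at most $Ck^6\varepsilon$.

Fix $\kappa\in\big(\pi/(2a),\pi/(\sqrt2a)\big)$ with $c\kappa>\sqrt2\pi/a$. Put $\delta=\pi/\kappa-\sqrt2a$ and $k_j=(j-\frac12)\kappa$ for $j\in\mathbb Z$. We measure at $k_1,\dots,k_n$, where $n=\lfloor cN\rfloor$. For a unit vector $\omega$, the function $r\mapsto\widehat S(r\omega)$ has exponential type at most $\sqrt2a$ and is bounded by $2a$ on $\R$. Shannon's sampling theorem, applied to its product with $\sinc^N(\delta(r-t)/N)$ and evaluated at $r=t$, gives
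\[
\widehat S(t\omega)=\sum_{j\in\mathbb Z}\widehat S(k_j\omega)\,\sinc^N\Big(\frac{\delta(k_j-t)}N\Big)\sinc\Big(\frac{\pi(k_j-t)}\kappa\Big).
\]
Let $|t|\le\sqrt2\pi N/a$. The terms with $|k_j|>n\kappa$ have $|k_j-t|\ge\beta N$ for a fixed $\beta>0$, so their sum is at most $C\e^{-\gamma N}$. Each of the other $2n$ terms is known with error at most $CN^6\varepsilon$. We insert the resulting approximations of $\widehat S(\pi\bm l/a)$ into \eqref{eq:SN}, and Parseval's identity completes the proof.
\end{proof}

\end{document}
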